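# Minimax Online Learning Is Hard to Approximate, with or without a Known Time Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning when the learner must run in polynomial time. In any linear game with a convex, symmetric loss space, some strategy stays within a constant factor of the minimax regret at every horizon. We show that efficient algorithms cannot do this, even if they are told the horizon, can read a complete description of the game, and can easily compute the best action in hindsight. For Lipschitz linear losses over the unit ball of an efficiently computable norm in $N$ dimensions, no efficient learner comes within a factor $N^{1/10-\epsilon}$ of the minimax regret unless NP has polynomial-size circuits. Unless NP has quasi-polynomial-size circuits, we also rule out a factor $2^{\kappa\sqrt{\log N}}$ for games given by two explicit linear programs, and a factor $\kappa(\log N)^{1/8}$ for Hedge with an explicit polytope of losses, where $\kappa>0$ is a constant. All three results come from one reduction, which needs no cryptographic or average-case assumption.

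## 1 Introduction

We study the computational side of minimax online learning, in order to find out whether the guarantees of game-theoretically optimal algorithms can be had in polynomial time.

Luo and Schapire (2014) measure a learner that does not know the horizon by its *scaled regret*, the worst ratio between its regret at time $T$ and the value of the $T$-round game. They make a fixed-horizon minimax algorithm adaptive by averaging it over a prior on the horizon. This applies to very general games, but it needs the minimax algorithm as a subroutine. They note that such algorithms are hard to obtain, already for Hedge with most loss spaces.

The cost of an unknown horizon in Hedge is now understood for two actions (Harvey et al., 2023) and, to leading order, for many (Cai et al., 2026). For general games, the subroutine is still missing. Mirror descent with a suitable regularizer is nearly optimal (Srebro et al., 2011). Gatmiry et al. (2024) compute a regularizer whose regret rate is optimal up to a constant, but their method takes time exponential in the dimension. This leaves a basic question: is there an *efficient* algorithm that takes a game as input and achieves bounded scaled regret?

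In this paper, we show that the answer is no, under standard worst-case assumptions. It would not be enough to prove that the value of the game is hard to compute, since a learner never has to report that value or certify its own regret. We instead give a reduction that turns any learner with low regret into a circuit for satisfiability.

We first apply the reduction to $1$-Lipschitz linear losses over the unit ball of a norm that can be evaluated in polynomial time. The value of our games is $O(\sqrt{T\log N})$, yet every efficient learner loses a factor polynomial in $N$ on some of them.

We then remove the need for a program that evaluates the norm. Even when the action set and the loss space are written out as linear programs, efficient learners lose more than any power of $\log N$. The main tool is a linear program with one hidden point, all of whose other solutions lie close to the segment joining that point to the origin.

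Finally, we return to Hedge, where the learner has time to look at every action. Exponential weights is within $O(\sqrt{\log N})$ of optimal for every symmetric loss space. We show that some power of $\log N$ is unavoidable.

Section 2 defines the games, and Section 3 gives the reduction. Section 4 treats norms, and Section 5 treats polytopes and Hedge. Section 6 discusses consequences and what remains open. Proofs not given in the text are in the appendices.

**Related work.** Earlier computational lower bounds are of different kinds. Hazan and Koren (2016) bound the time needed to compete with unstructured experts through an optimization oracle. Sinha (2026) and Weibel et al. (2026) bound the regret of learners that make few linear optimization calls. Gatmiry et al. (2024) show that checking the strong convexity of a given regularizer is hard. None of these applies to an arbitrary learner that can read the game. In classification, Blum (1994) separates PAC and mistake-bound learning using one-way functions, and Frances and Litman (1998) and Manurangsi and Rubinstein (2017) study the hardness of the optimal mistake bound. To our knowledge, no superconstant gap between efficient and minimax regret was known for online linear optimization under a worst-case assumption.

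We borrow several ideas. Secrets that are revealed one at a time appear in Blum (1994), and small circuits are extracted from a student corrected by a teacher in Krajíček et al. (1991). Blocks of random signs are the standard route to regret lower bounds (Ben-David et al., 2009). The shrinking offsets of Section 4 follow Nemirovski (1994).The linear program of Section 5 combines local distributions (Sherali and Adams, 1990; Kalai et al., 2014) with multilinear encodings (Babai et al., 1991). Bellare and Rogaway (1995) used proof systems in a related way to show that quadratic programs are hard to approximate. Our use of samplers follows Zuckerman (1996).

## 2 Repeated Games and Efficient Learners

A *linear game* consists of a compact convex action set $S\subset\mathbb R^N$ and a compact loss space $\mathbf{LS}\subset\mathbb R^N$. On round $t$, the learner picks $\mathbf x_t\in S$, the adversary picks $\mathbf g_t\in\mathbf{LS}$, and the learner pays $\mathbf x_t\cdot\mathbf g_t$. The regret and the value of the game are
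$$\mathbf{Reg}_T=\sum_{t=1}^T\mathbf x_t\cdot\mathbf g_t-\min_{\mathbf x\in S}\sum_{t=1}^T\mathbf x\cdot\mathbf g_t,\qquad V(T)=\inf_{\mathbf{Alg}}\sup_{\mathbf g_{1:T}}\mathbf{Reg}_T .$$
Throughout, $\mathbf{LS}$ is convex and symmetric about the origin. Hedge is the case where $S$ is the simplex $\Delta(N)$ and $\mathbf{LS}\subset[-1,1]^N$. The map $\mathbf g\mapsto(\mathbf 1+\mathbf g)/2$ recovers the usual losses in $[0,1]$ and halves every regret. We write $\|\cdot\|$ for the Euclidean norm and $B$ for its unit ball.

Without limits on computation, the scaled regret $\sup_T\mathbf{Reg}_T/V(T)$ can be kept at most $4$. Since $\mathbf 0\in\mathbf{LS}$, the minimax strategy for horizon $T$ has regret at most $V(T)$ at all earlier times. Let $T_k$ be the largest horizon with $V(T_k)\le2^kV(1)$, and run the strategies for $T_0,T_1,\ldots$ in turn. During run $k\ge1$, the regret is at most $2^{k+1}V(1)$, while $V(T)>2^{k-1}V(1)$.

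An *efficient learner* is a randomized algorithm that reads a description of the game, the horizon $T$, and the rational loss vectors as they arrive. Its running time is polynomial in $T$ and in the length of its input.

We call a learner *$\rho$-competitive* on a class of games if there is an integer $c\ge1$ with the following property. For every game in the class, the single horizon $T=N^c$, and every fixed loss sequence,
$$\mathbb E[\mathbf{Reg}_T]\le\rho(N)V(T).$$
This is much weaker than having scaled regret $\rho(N)$, which makes our lower bounds stronger.

To bound the value, we use the sequential Rademacher complexity
$$\mathfrak R_T(A,G)=\sup\ \mathbb E\Big[\max_{\mathbf x\in A}\sum_{t=1}^T\varepsilon_t\,\mathbf x\cdot\mathbf g_t\Big].$$
Here the $\varepsilon_t$ are independent uniform signs, and the supremum is over all choices of $\mathbf g_t\in G$ as a function of $\varepsilon_{1:t-1}$. It is known that
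$$V(T)\le2\,\mathfrak R_T(S,\mathbf{LS})\tag{1}$$
(Rakhlin et al., 2015). Directly from the definition, $\mathfrak R_T$ is monotone and subadditive under Minkowski sums in each argument. It is also unchanged when $A$ is replaced by its convex hull.

**Lemma 1.**

(a) *If $A$ is finite and its points define at most $R$ distinct functions on $G$, all bounded by $\alpha$ in absolute value, then $\mathfrak R_T(A,G)\le\alpha\sqrt{2T\ln R}$.*

(b) *$\mathfrak R_T(B,B)\le\sqrt T$.*

(c) *If $K\ge1$ and $G_K=\{\mathbf g:\|\mathbf g\|_\infty\le1,\ \|\mathbf g\|_1\le K\}$, then $\mathfrak R_T(\Delta(N),G_K)\le\sqrt{2T\ln(2K)}$.*

## 3 From Low Regret to Small Circuits

Let $\mathcal U_\lambda$ be the set of CNF formulas on $\lambda$ variables that have at most three literals per clause and exactly one satisfying assignment. The *sign* of such a formula is $+1$ or $-1$ according to whether that assignment sets the first variable to $1$ or $0$. For $\boldsymbol\phi=(\phi_1,\ldots,\phi_n)\in\mathcal U_\lambda^n$, we write $w_j$ for the assignment of $\phi_j$ and $\sigma_j$ for its sign.

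An *encoding* of length $n$, size $s$ and margin $\gamma\in[\frac12,1]$ assigns to each $\boldsymbol\phi\in\mathcal U_\lambda^n$ a game and vectors $\mathbf g^1,\ldots,\mathbf g^n$ with the following properties.

- **(E1)** Circuits of size $s$ compute the description of the game from $\boldsymbol\phi$, and compute $\mathbf g^j$ from $\boldsymbol\phi$ and $w_1,\ldots,w_{j-1}$.
- **(E2)** $\pm\mathbf g^j\in\mathbf{LS}$, and $|\mathbf x\cdot\mathbf g^j|\le1$ for all $\mathbf x\in S$.
- **(E3)** Some $\mathbf x^*\in S$ has $\mathbf x^*\cdot\mathbf g^j=\gamma\sigma_j$ for all $j$.

Thus $\mathbf g^j$ asks for the sign of $\phi_j$, and asking reveals only the answers to earlier questions. The next theorem says that an efficient learner pays as though all $2^n$ patterns of answers were possible.

**Theorem 1.** *Suppose that for every large $\lambda$ there are an encoding, a horizon $T\ge n$, and a learner with*
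$$\mathbb E[\mathbf{Reg}_T]\le\frac\gamma4\sqrt{nT}\tag{2}$$
*on all games of the encoding and all fixed loss sequences. Let $s(\lambda)\ge\lambda$ be a nondecreasing bound on the size of the encoding, the horizon, and the learner's running time. Then satisfiability of inputs of length $L$ has circuits of size $s(L^{O(1)})^{O(1)}$.*

The proof uses a lemma that combines the isolation theorem of Valiant and Vazirani (1986) with the minimax argument of Lipton and Young (1994).

**Lemma 2.** *Let $s(\lambda)\ge\lambda$ be nondecreasing. Suppose that for every large $\lambda$, and all distributions $D_+,D_-$ on the formulas in $\mathcal U_\lambda$ of sign $+1$ and $-1$ respectively, some circuit $C$ of size $s(\lambda)$ with outputs in $[-1,1]$ satisfies*
$$\mathbb E_{D_+}[C]-\mathbb E_{D_-}[C]\ge1/s(\lambda).$$
*Then satisfiability has circuits of size $s(L^{O(1)})^{O(1)}$.*

*Proof of Theorem 1.* Fix $D_+$ and $D_-$. We draw the game and the losses together.

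Split the rounds into $n$ consecutive stages, each of length at least $\lfloor T/n\rfloor\ge T/(2n)$. Draw independent uniform signs $\varepsilon_{1:T}$. Let $E_j$ be their sum over stage $j$, and let $\tau_j$ be the sign of $E_j$, with $\tau_j=+1$ if $E_j=0$. Given the signs, draw $\phi_j\sim D_{\tau_j}$ independently, so that $\sigma_j=\tau_j$. Give the learner the game of $\boldsymbol\phi$, and on round $t$ of stage $j$ play $-\varepsilon_t\mathbf g^j$.

By (E3), the total loss of $\mathbf x^*$ is $-\gamma\sum_j|E_j|$. A sum of $\ell$ uniform signs has expected absolute value at least $\sqrt{\ell/2}$, by Khintchine's inequality. So the expected loss of $\mathbf x^*$ is at most $-\frac\gamma2\sqrt{nT}$.

Write $y_t=\mathbf x_t\cdot\mathbf g^j\in[-1,1]$. Eq. (2) holds for each fixed game and sequence, and hence on average. Therefore $\sum_t\mathbb E[\varepsilon_ty_t]\ge\frac\gamma4\sqrt{nT}$. Fix a round $t$, in some stage $j$, with
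$$\mathbb E[\varepsilon_ty_t]\ge\frac1{8\sqrt T}.\tag{3}$$

Let $\omega$ consist of all the signs, the learner's coins, and the formulas $\phi_i$ for $i\ne j$. For fixed $\omega$, we can hard-wire $w_1,\ldots,w_{j-1}$. By (E1), a circuit $C_\omega$ of size $s^{O(1)}$ then simulates the game up to round $t$ and computes $y_t$ from the input $\phi_j$. It never needs $w_j$.

Put $f_\pm(\omega)=\mathbb E_{D_\pm}[C_\omega]$. The circuit $C_\omega$ depends only on $\varepsilon_{1:t-1}$, the coins, and the formulas $\phi_i$ with $i\neq j$. These are jointly independent of $\varepsilon_t$, because those formulas were drawn using signs outside stage $j$. Hence $\mathbb E[\varepsilon_tf_+(\omega)]=0$, and
$$\mathbb E[\varepsilon_ty_t]=\mathbb E\big[\varepsilon_t\,(f_{\tau_j}(\omega)-f_+(\omega))\big]\le\max_\omega|f_+(\omega)-f_-(\omega)|.$$
By Eq. (3), some $C_\omega$ or $-C_\omega$ separates $D_+$ from $D_-$ by $1/(8\sqrt T)$. Rounding its output to $O(\log T)$ bits preserves half of this gap. Lemma 2, with a power of $s$ in place of $s$, completes the proof. ∎

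It remains to build encodings whose games have value far below $\sqrt{nT}$. The plan is to allow only actions that answer a prefix of the questions correctly, make at most one mistake, and then abstain. There are $O(n)$ such patterns, so the value should be $O(\sqrt{T\log n})$. The difficulty is that linear optimization over $S$ must be easy without revealing $\mathbf x^*$.

## 4 Playing with an Efficiently Computable Norm

A norm $h$ on $\mathbb R^N$ defines the game
$$\mathbf{LS}=\{\mathbf g:h(\mathbf g)\le1\},\qquad S=\{\mathbf x:\mathbf x\cdot\mathbf g\le h(\mathbf g)\text{ for all }\mathbf g\}.$$
The losses are exactly the linear functions that are $1$-Lipschitz in the norm whose unit ball is $S$.

**Theorem 2.** *For every $\epsilon>0$ there is a family of norms, indexed by strings of length polynomial in $N$, with the following properties.*

(a) *Each norm satisfies $\|\mathbf g\|\le h(\mathbf g)\le N\|\mathbf g\|$. One algorithm, given the index, a rational $\mathbf g$ and an integer $p$, computes $h(\mathbf g)$ to within $2^{-p}$ in time polynomial in $p$ and the input length.*

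(b) *Each game has $V(T)=O(\sqrt{T\log N})$ for all $T$.*

(c) *Unless $\mathrm{NP}\subset\mathrm{P/poly}$, no efficient learner that is given the index is $N^{1/10-\epsilon}$-competitive.*

By (a) and the ellipsoid method, membership, separation and linear optimization for both $S$ and $\mathbf{LS}$ can be solved to any precision in polynomial time (Grötschel et al., 1988, Chapter 4).

Let $\mathbb F$ be the field with $q$ elements, where $q$ is a power of $4$. For $f:\mathbb F^m\to\mathbb F$, let $\mathrm{gr}(f)\in\mathbb R^{\mathbb F^m\times\mathbb F}$ be the unit vector with entries $q^{-m/2}$ at the pairs $(\xi,f(\xi))$ and zero elsewhere.

We use the weighted list decoder of Guruswami and Sudan (1999). Given nonnegative integer weights $W(\xi,a)$ on $\mathbb F\times\mathbb F$, it lists all univariate polynomials $f$ of degree at most $k$ with
$$\sum_\xi W(\xi,f(\xi))>\Big(k\sum_{\xi,a}W(\xi,a)^2\Big)^{1/2},\tag{4}$$
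in time polynomial in $q$ and the total weight.

*Proof of Theorem 2.* Let $n=\lambda^D$ for a large constant $D$. Put $k=n\lambda$ and $\delta=n^{-1/2}$, and choose $q\in[4nk,16nk)$. The space consists of $n$ orthogonal blocks, each a copy of $\mathbb R^{\mathbb F\times\mathbb F}$. Thus $N=nq^2=\Theta(n^5\lambda^2)$. We write $\mathbf g_{[j]}$ for block $j$ of $\mathbf g$.

The index is $\boldsymbol\phi\in\mathcal U_\lambda^n$. Let $f_j$ be the polynomial whose coefficients are the bits of $w_1,\ldots,w_{j-1}$, so that $f_1=0$. Let $\mathbf v_j$ be $\mathrm{gr}(f_j)$ placed in block $j$, and let $\mathbf u_j=\sum_{i\le j}\sigma_i\mathbf v_i$. Define
$$h(\mathbf g)=\|\mathbf g\|+\max_{1\le j\le n}h_j(\mathbf g),\qquad h_j(\mathbf g)=|\mathbf u_{j-1}\cdot\mathbf g|+|\mathbf v_j\cdot\mathbf g|+\delta\sum_{i>j}\|\mathbf g_{[i]}\|.$$
This is a norm, and $\|\mathbf g\|\le h(\mathbf g)\le(3+\sqrt n)\|\mathbf g\|$.

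*Evaluating the norm.* For $j\ge2$, the triangle inequality gives
$$h_j(\mathbf g)\le h_{j-1}(\mathbf g)+|\mathbf v_j\cdot\mathbf g|-\delta\|\mathbf g_{[j]}\|.$$
So the smallest index attaining the maximum is either $1$ or satisfies $|\mathbf v_j\cdot\mathbf g|>\delta\|\mathbf g_{[j]}\|$.

For each nonzero block $j$, run the decoder with weights $W(\xi,a)=\lfloor q\,|\mathbf g_{[j]}(\xi,a)|/\|\mathbf g_{[j]}\|\rfloor$. The right side of Eq. (4) is at most $q\sqrt k$. If $|\mathbf v_j\cdot\mathbf g|>\delta\|\mathbf g_{[j]}\|$, then the left side for $f_j$ exceeds
$$q\delta\sqrt q-q\ge q(2\sqrt k-1)\ge q\sqrt k,$$
so $f_j$ is on the list.

We check whether the coefficients of a listed polynomial spell out satisfying assignments of $\phi_1,\ldots,\phi_{j-1}$. If so, these are $w_1,\ldots,w_{j-1}$ by uniqueness, and they suffice to compute $h_j(\mathbf g)$. We can always compute $h_1(\mathbf g)$. The values computed in this way include the maximum, which proves (a).

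*The value.* Let $A=\{\pm\mathbf u_{j-1}\pm\mathbf v_j:j\le n\}$. Since $\delta\sum_i\|\mathbf g_{[i]}\|\le\|\mathbf g\|$, comparing support functions gives
$$\mathrm{conv}(A)\subset S\subset\mathrm{conv}(A)+2B.$$
Moreover $\mathbf{LS}\subset B$, and $|\mathbf x\cdot\mathbf g|\le1$ on $A\times\mathbf{LS}$. Eq. (1) and Lemma 1 give $V(T)\le2\sqrt{2T\ln(4n)}+4\sqrt T$, which proves (b).

*Hardness.* We have $h(\mathbf v_j)=2$. So $\mathbf g^j=\mathbf v_j/2$ and $\mathbf x^*=\mathbf u_n$ form an encoding of margin $1/2$ and size polynomial in $\lambda$. For large $D$ and $\lambda$, we have $N^{1/10-\epsilon}V(T)\le\frac18\sqrt{nT}$. A competitive learner would therefore satisfy Eq. (2), and Theorem 1 gives (c). ∎

The norm depends on assignments that the evaluation algorithm cannot find by itself. It can still be evaluated because any input on which an assignment matters contains a noisy encoding of that assignment.

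## 5 Playing with Explicit Polytopes

One might hope that the hardness comes only from describing the game by a program. We now show that it does not.

Call a polytope *explicit* if it is given as a linear image of the solution set of a system of linear inequalities, with all coefficients written out. The convex hull of a union of explicit polytopes is explicit, with a description of polynomial size: scale the systems by nonnegative weights that sum to one, and add their images (Balas, 1998).

### 5.1 A Linear Program with a Hidden Point

Let $\phi_1,\ldots,\phi_n$ be formulas as in Section 3, except that each now has *at most* one satisfying assignment. Identify their variables with disjoint subsets of $\{0,1\}^m\subset\mathbb F^m$, and assume $q>\max\{n,m\}$.

Suppose $\phi_1,\ldots,\phi_j$ are all satisfiable, where $0\le j\le n$. Then let $\Pi_j^*:\mathbb F^m\to\mathbb F$ be the multilinear polynomial that agrees with $w_1,\ldots,w_j$ on their variables and vanishes on the rest of $\{0,1\}^m$.

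A *cell* is a pair $(j,\xi)$ with $0\le j\le n$ and $\xi\in\mathbb F^m$. A *line* is a set $\{j\}\times\ell$, where $\ell$ is an affine line in $\mathbb F^m$. A *view* is a union of at most four lines. A labeling of the cells of a view by values $\Pi_j(\xi)\in\mathbb F$ is *legal* if it obeys each of the following rules whenever the cells involved lie in the view.

- **(L1)** On a line, the labels form a polynomial of degree at most $m$. On an axis-parallel line, the degree is at most $1$.
- **(L2)** For $y\in\{0,1\}^m$, the label $\Pi_j(y)$ is in $\{0,1\}$, and it is $0$ unless $y$ is a variable of $\phi_1,\ldots,\phi_j$. If $y$ is a variable of $\phi_i$, then $\Pi_j(y)$ is the same for all $j\ge i$.
- **(L3)** The labels $\Pi_j(y)$ satisfy each clause of $\phi_1,\ldots,\phi_j$.

The variables $\mu$ of the linear program specify, for each view, a probability distribution on its legal labelings. The constraints require any two of these distributions to have the same marginal on their common cells. There are $q^{O(m)}$ views, each with at most $q^{4(m+1)}$ legal labelings. So the program can be written down from the formulas in time $q^{O(m)}$.

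A feasible $\mu$ need not come from a distribution over global labelings. However, any event involving cells of a single view has a well-defined probability, which is linear in $\mu$. If all the formulas are satisfiable, the point masses on the restrictions of $\Pi^*$ are feasible. We call this the *honest* solution.

Let $\chi$ be a $\pm1$-valued function of the label of one cell, possibly a constant. Define $\mathbf z_j^\chi(\mu)\in\mathbb R^{\mathbb F^m\times\mathbb F}$ by
$$\mathbf z_j^\chi(\mu)(\xi,a)=q^{-m/2}\,\mathbb E_\mu\big[\chi\cdot\mathbf 1\{\Pi_j(\xi)=a\}\big].$$

**Lemma 3.** *Let $\mathbf v=\mathrm{gr}(\Pi_j^*)$ if $\phi_1,\ldots,\phi_j$ are all satisfiable, and let $\mathbf v=\mathbf 0$ otherwise. For every feasible $\mu$, the vector $\mathbf z=\mathbf z_j^\chi(\mu)$ satisfies $\|\mathbf z\|\le1$ and*
$$\|\mathbf z-(\mathbf z\cdot\mathbf v)\mathbf v\|^2\le\eta,\qquad\text{where }\eta=\frac{(2^m+1)\,m}{q-1}.$$

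In other words, the program may have many spurious solutions, but their Euclidean contribution is tiny. By Lemma 1(b), they add little to the value of a game.

### 5.2 Online Linear Optimization

**Theorem 3.** *There is a constant $\kappa>0$ for which the following holds. Unless NP has quasi-polynomial-size circuits, no efficient learner is $2^{\kappa\sqrt{\log N}}$-competitive on games in which $S$ and $\mathbf{LS}$ are explicit symmetric polytopes. This is true even for games with descriptions of size polynomial in $N$, losses in $[-1,1]$, and $V(T)=O(\sqrt{T\log N})$ for all $T$.*

The game again has $n$ blocks. Let $\chi_j$ be the sign given by the label that $\Pi_j$ assigns to the first variable of $\phi_j$. Define
$$P=\big\{\big(\mathbf z_0^{\chi_1}(\mu),\ldots,\mathbf z_{n-1}^{\chi_n}(\mu)\big):\mu\text{ feasible}\big\}.$$
Let $Q_j$ be the set of vectors $\mathbf z_{j-1}^1(\mu)$ for feasible $\mu$, placed in block $j$. We take
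$$S=\mathrm{conv}(\pm P),\qquad\mathbf{LS}=\mathrm{conv}\Big(\bigcup_j\pm Q_j\Big).\tag{5}$$
The point of the construction is that a solution can be honest in block $j+1$ only if it is honest, and has the correct sign, in block $j$. This forces the prefix structure described in Section 3.

### 5.3 Hedge

In Hedge the actions are public, so all the hiding must be done by the loss space.

**Theorem 4.** *There is a constant $\kappa>0$ for which the following holds. Unless NP has quasi-polynomial-size circuits, no efficient learner is $\kappa(\log N)^{1/8}$-competitive for Hedge with $N$ actions, even when $\mathbf{LS}$ is an explicit symmetric polytope of size polynomial in $N$.*

The actions sit at the leaves of a binary tree of depth $n$, and each node offers losses that separate its two subtrees. These losses are weighted by a solution of the program of Section 5.1, for formulas asserting that the path to the node follows $\sigma_1,\sigma_2,\ldots$ up to its last checkpoint. If the assertion is false, Lemma 3 and a sampler make the weights small on all but a few actions.

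## 6 Consequences and Open Problems

**How the price of efficiency grows.** For the norms of Theorem 2, rounding $S$ by the ellipsoid method and running online gradient descent gives scaled regret polynomial in $N$. The best efficient factor is therefore $N^{\Theta(1)}$.

For Hedge, let $R$ be the largest difference between two coordinates of a vector in $\mathbf{LS}$, which can be found by linear programming. Exponential weights with a decreasing rate has regret $O(R\sqrt{T\log N})$ (Auer et al., 2002), while random signs force regret $\Omega(R\sqrt T)$. The best efficient factor is therefore $(\log N)^{\Theta(1)}$. Both conclusions are conditional on the assumptions in the theorems.

**Stronger learners.** The exponent in $T=N^c$ is arbitrary, so allowing an additive term such as $N^{O(1)}T^{0.49}$ in the regret does not help. The proof of Theorem 1 also applies to a learner that sees $\mathbf g^j$ in advance and predicts any $y_t\in[-1,1]$.

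If satisfiability has no circuits of size $\exp(L^{o(1)})$, the proof of Theorem 2 excludes running time $\exp(N^{o(1)})$. Under this assumption, the exponential preprocessing of Gatmiry et al. (2024) is necessary up to the power of $N$ in the exponent.

**What we do not show.** Our exponents do not match the upper bounds, and Theorem 3 falls short of a polynomial factor. The reduction is nonuniform, so it does not give hardness from $\mathrm P\ne\mathrm{NP}$ alone. We also leave open the case of Hedge in which the loss space is a list of polynomially many vectors.

## References

Auer, P., Cesa-Bianchi, N., and Gentile, C. Adaptive and self-confident on-line learning algorithms. *JCSS*, 2002.

Babai, L., Fortnow, L., and Lund, C. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1991.

Balas, E. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 1998.

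Bellare, M. and Rogaway, P. The complexity of approximating a nonlinear program. *Mathematical Programming*, 1995.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.

Blum, A. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Computing*, 1994.

Cai, Y., Gupta, V., Jiang, Y., Liaw, C., Mehta, A., Velegkas, G., and Wang, D. Prediction with expert advice: Anytime regret with many experts matches the fixed-time constant. arXiv:2609.27206, 2026.

Frances, M. and Litman, A. Optimal mistake bound learning is hard. *Information and Computation*, 1998.

Gatmiry, K., Schneider, J., and Jegelka, S. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Guruswami, V. and Sudan, M. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Information Theory*, 1999.

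Harvey, N., Liaw, C., Perkins, E., and Randhawa, S. Optimal anytime regret with two experts. *Mathematical Statistics and Learning*, 2023.

Hazan, E. and Koren, T. The computational power of optimization in online learning. *STOC*, 2016.

Kalai, Y., Raz, R., and Rothblum, R. How to delegate computations: The power of no-signaling proofs. *STOC*, 2014.

Krajíček, J., Pudlák, P., and Takeuti, G. Bounded arithmetic and the polynomial hierarchy. *Annals of Pure and Applied Logic*, 1991.

Lipton, R. and Young, N. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

Luo, H. and Schapire, R. Towards minimax online learning with unknown time horizon. *ICML*, 2014.

Manurangsi, P. and Rubinstein, A. Inapproximability of VC dimension and Littlestone's dimension. *COLT*, 2017.

Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

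Rakhlin, A., Sridharan, K., and Tewari, A. Online learning via sequential complexities. *JMLR*, 2015.

Sherali, H. and Adams, W. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Mathematics*, 1990.

Sinha, M. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.

Srebro, N., Sridharan, K., and Tewari, A. On the universality of online mirror descent. *NIPS*, 2011.

Valiant, L. and Vazirani, V. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

Weibel, J., Gaillard, P., Koolen, W., and Taylor, A. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

Zuckerman, D. On unapproximable versions of NP-complete problems. *SIAM J. Computing*, 1996.

## A Proof of Lemma 1

For (a), each of the $R$ sums is a martingale with increments bounded by $\alpha$. Its moment generating function at $\theta$ is therefore at most $e^{\theta^2\alpha^2T/2}$. By Jensen's inequality, the expected maximum is at most $(\ln R)/\theta+\theta\alpha^2T/2$, and we optimize $\theta$.

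For (b), orthogonality of martingale increments gives $\mathbb E\|\sum_t\varepsilon_t\mathbf g_t\|^2\le T$.

For (c), let $M_{t,i}=\sum_{t'\le t}\varepsilon_{t'}g_{t',i}$ and $\Phi_t=K+\sum_i(\cosh(\theta M_{t,i})-1)$. Averaging over $\varepsilon_t$ turns the $i$th term into
$$(\cosh(\theta M_{t-1,i})-1)\cosh(\theta g_{t,i})+\cosh(\theta g_{t,i})-1.$$
By convexity, $\cosh(\theta g)-1\le|g|(\cosh\theta-1)$ for $|g|\le1$. Hence $\mathbb E[\Phi_t\mid\varepsilon_{1:t-1}]\le\Phi_{t-1}\cosh\theta$, and $\mathbb E[\Phi_T]\le Ke^{\theta^2T/2}$. Since $e^{\theta\max_iM_{T,i}}\le2\Phi_T$, we conclude as in (a). ∎

## B Proof of Lemma 2

Consider the finite zero-sum game in which one player picks formulas $\phi_+,\phi_-\in\mathcal U_\lambda$ of signs $+1,-1$. The other picks a circuit $C$ of size $s$ with outputs in $[-1,1]$, and receives $C(\phi_+)-C(\phi_-)$.

By hypothesis, the value of this game is at least $1/s$. The minimax theorem gives a distribution on circuits with $\mathbb E[C(\phi_+)]-\mathbb E[C(\phi_-)]\ge1/s$ for every pair. So a single threshold separates the two signs with margin $1/(2s)$.

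There are $2^{O(\lambda^3)}$ formulas. By Hoeffding's inequality and a union bound, some sample of $O(s^2\lambda^3)$ circuits has average within $1/(4s)$ of this expectation on every formula. Thresholding the average computes the sign on all of $\mathcal U_\lambda$, with size $s^{O(1)}$. Moving each variable to the first position in turn recovers the whole assignment.

Valiant and Vazirani (1986) give a randomized polynomial-time map that sends unsatisfiable formulas to unsatisfiable ones. It sends a satisfiable formula of length $L$ to a uniquely satisfiable one with probability $\Omega(1/L)$. Adding a variable for each gate, and padding with forced variables, puts the output in our format with $\lambda=L^{O(1)}$ and preserves the number of solutions.

We run the circuit above on this output and accept only if the resulting assignment satisfies it. Polynomially many repetitions reduce the error below $2^{-L}$, so some fixed choice of coins works for all inputs. ∎

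## C Proof of Lemma 3

Below, $\xi$ and $\xi'$ are independent and uniform in $\mathbb F^m$, and $\zeta=m/(q-1)$. When $\Pi_j^*$ exists, let $G_j(y)$ be the event $\Pi_j(y)=\Pi_j^*(y)$. We call a value $a$ *wrong at* $\xi$ if $\Pi_j^*$ does not exist or $a\ne\Pi_j^*(\xi)$.

**Claim 1.** *Fix $y\in\mathbb F^m$, and let $\Pi,\Pi'$ be independent labelings of a view containing $(j,\xi)$ and $(j,y)$. Then*
$$\mathbb E_\xi\Pr[\Pi_j(\xi)=\Pi_j'(\xi),\ \Pi_j(y)\ne\Pi_j'(y)]\le\zeta.$$
*If $\Pi_j^*$ exists, then also $\mathbb E_\xi\Pr[G_j(\xi),\neg G_j(y)]\le\zeta$.*

*Proof.* The case $\xi=y$ contributes nothing. Otherwise, generate $\xi$ by choosing a uniform line through $y$, and then a uniform point on it other than $y$. By consistency, we may draw the labelings from the view consisting of that line, before choosing the point.

Two polynomials of degree at most $m$ that differ at $y$ agree on at most $m$ of the other $q-1$ points. This proves the first bound. Replacing $\Pi'$ by $\Pi^*$ proves the second. ∎

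**Claim 2.** *Suppose $\Pi_j^*$ exists. For any event $E$ determined by one cell, and any $z\in\mathbb F^m$,*
$$\Pr[E,\neg G_j(z)]\le\sum_{y\in\{0,1\}^m}\Pr[E,\neg G_j(y)].$$

*Proof.* Suppose $z_i\notin\{0,1\}$, and let $z^0,z^1$ be obtained by setting this coordinate to $0$ and $1$. One view contains both the cell of $E$ and the axis-parallel line through these three points. On that line, $\Pi_j$ and $\Pi_j^*$ are both affine. Hence
$$\Pr[E,\neg G_j(z)]\le\Pr[E,\neg G_j(z^0)]+\Pr[E,\neg G_j(z^1)].$$
Repeat until all coordinates are Boolean. Each Boolean point is reached at most once. ∎

*Proof of Lemma 3.* Put $\pi(\xi,a)=\Pr[\Pi_j(\xi)=a]$. We have $|\mathbf z(\xi,a)|\le q^{-m/2}\pi(\xi,a)$, so $\|\mathbf z\|\le1$. We bound the wrong and the correct coordinates separately.

*Wrong coordinates.* Fix $(\xi,a)$ with $\pi(\xi,a)>0$. For $y\in\{0,1\}^m$, consider the law of $\Pi_j(y)$ conditioned on $\Pi_j(\xi)=a$. Let $u_y$ be a most likely value, and let $c_y(\xi,a)$ be the probability that two independent draws differ. A collision probability is at most the largest point mass, so
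$$\Pr[\Pi_j(y)\ne u_y\mid\Pi_j(\xi)=a]\le c_y(\xi,a).\tag{6}$$

We claim that $\sum_yc_y(\xi,a)\ge1$ whenever $a$ is wrong at $\xi$. By (L2), $u$ is Boolean and vanishes outside the variables of $\phi_1,\ldots,\phi_j$. There are two cases.

- Suppose $u$ violates a clause of these formulas. The cells of that clause and $(j,\xi)$ lie in one view. By (L3), one of the clause's labels must differ from $u$, and the claim follows from Eq. (6).
- Suppose $u$ satisfies all the clauses. Then $\Pi_j^*$ exists, and by uniqueness it equals $u$ on $\{0,1\}^m$. Apply Claim 2 with $z=\xi$ and $E=\{\Pi_j(\xi)=a\}$. Its left side is $\pi(\xi,a)$, so the claim again follows from Eq. (6).

By Claim 1, $\mathbb E_\xi\sum_a\pi(\xi,a)^2c_y(\xi,a)\le\zeta$ for each $y$. Summing over $y$ gives
$$\mathbb E_\xi\sum_{a\text{ wrong at }\xi}\pi(\xi,a)^2\le2^m\zeta.$$
This bounds the squared norm of $\mathbf z$ on the wrong coordinates, and finishes the proof when $\mathbf v=\mathbf 0$.

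*Correct coordinates.* Let $b(\xi)=\mathbb E_\mu[\chi\cdot\mathbf 1\{G_j(\xi)\}]$. Then $\mathbf z\cdot\mathbf v=\mathbb E_\xi[b(\xi)]$, so these coordinates contribute the variance of $b(\xi)$.

The cell of $\chi$ and the cells $(j,\xi)$ and $(j,\xi')$ lie in one view. So $|b(\xi)-b(\xi')|$ is at most the probability that exactly one of $G_j(\xi)$ and $G_j(\xi')$ occurs. This probability is at most $1$, and by Claim 1 its mean is at most $2\zeta$. The variance is therefore $\frac12\mathbb E[(b(\xi)-b(\xi'))^2]\le\zeta$. ∎

## D Proof of Theorem 3

Let $n=\lambda$, and let $m$ be least with $2^m\ge n\lambda$. Let $q$ be the least power of $4$ with $n\eta\le1$, so that $q$ is polynomial in $\lambda$. For $\boldsymbol\phi\in\mathcal U_\lambda^n$, take the game in Eq. (5). Its dimension is $N=nq^{m+1}=2^{\Theta(\log^2\lambda)}$, and its description can be computed in time $q^{O(m)}=N^{O(1)}$.

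*The encoding.* Let $\mathbf v_j$ be $\mathrm{gr}(\Pi_{j-1}^*)$ placed in block $j$, and let $\mathbf u_j=\sum_{i\le j}\sigma_i\mathbf v_i$. The honest solution shows that $\mathbf v_j\in Q_j$ and $\mathbf u_n\in P$.

By Lemma 3, every block of a point of $S$ has norm at most $1$, and the norms of the blocks of a point of $\mathbf{LS}$ sum to at most $1$. So all losses lie in $[-1,1]$. Hence $\mathbf g^j=\mathbf v_j$ and $\mathbf x^*=\mathbf u_n$ form an encoding of margin $1$ and size $N^{O(1)}$.

*The prefix structure.* Fix a feasible $\mu$, and let $\mathbf x\in P$ be its image. Define
$$p_j=\mathbb E_\xi\Pr[G_{j-1}(\xi)],\qquad r_j=\mathbb E_\xi\Pr[G_{j-1}(\xi),\ \chi_j\ne\sigma_j].$$
Then $\mathbf x\cdot\mathbf v_j=\sigma_j(p_j-2r_j)$. Applying Lemma 3 in each block gives
$$\Big\|\mathbf x-\sum_j\sigma_j(p_j-2r_j)\mathbf v_j\Big\|^2\le n\eta\le1.\tag{7}$$

For $j<n$, a union bound inside one view gives
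$$\Pr[G_j(\xi')]\le\Pr[G_{j-1}(\xi),\chi_j=\sigma_j]+\Pr[G_j(\xi'),\chi_j\ne\sigma_j]+\Pr[G_j(\xi'),\neg G_{j-1}(\xi)].$$
We average over $\xi$ and $\xi'$. The first term on the right has mean $p_j-r_j$. The second has mean at most $\zeta$, by Claim 1. By Claim 2 and then (L2), the third is at most
$$\sum_{y\in\{0,1\}^m}\Pr[G_j(\xi'),\neg G_{j-1}(y)]\le\sum_{y\in\{0,1\}^m}\Pr[G_j(\xi'),\neg G_j(y)],$$
which has mean at most $2^m\zeta$, by Claim 1. Therefore
$$p_{j+1}\le p_j-r_j+\eta.\tag{8}$$
With $p_{n+1}=0$, Eq. (8) also holds for $j=n$.

*The value.* By Eq. (8), the numbers $p_j-p_{j+1}+\eta$ are at least $r_j\ge0$. Their sum is $p_1+n\eta\le2$. Hence $\sum_jr_j\le2$ and $\sum_j|p_j-p_{j+1}|\le3$. Summation by parts gives
$$\sum_j\sigma_j(p_j-2r_j)\mathbf v_j=\sum_j(p_j-p_{j+1})\mathbf u_j-2\sum_jr_j\sigma_j\mathbf v_j.$$
Together with Eq. (7), this shows that $S\subset7\,\mathrm{conv}(A)+B$, where $A=\{\pm\mathbf u_j,\pm\mathbf v_j:j\le n\}$. The points of $A$ have losses in $[-1,1]$, and $\mathbf{LS}\subset B$. Eq. (1) and Lemma 1 give
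$$V(T)\le14\sqrt{2T\ln(4n)}+2\sqrt T.$$

For small $\kappa$, we have $2^{\kappa\sqrt{\log N}}\le n^{1/4}$. A competitive learner then satisfies Eq. (2) for all large $\lambda$. Theorem 1 applies with $s=2^{O(\log^2\lambda)}$ and gives quasi-polynomial-size circuits for satisfiability. ∎

## E Proof of Theorem 4

Let $d=\lceil2\log_2\lambda\rceil$, and set
$$M=d^2,\qquad r=d^6,\qquad n=Mr=d^8,\qquad k=d^4,\qquad q=2^{4d^5}.$$
We divide the indices $1,\ldots,n$ into $M$ consecutive groups of size $r$. Let $m$ be least with $2^m\ge n\lambda$. For large $\lambda$, we have $m+1\le d$ and $d^2\eta\le2^{-3d^5}$. Put $U=\mathbb F^m\times\mathbb F$, so that $|U|\le2^{4d^6}$.

*A sampler.* We need a map $\Gamma:\{\pm1\}^n\to U^k$ with the following property. For every $E\subset U$ of density at most $2^{-3d^5}$, fewer than $2|U|$ strings $\ell$ have $d^3$ or more of the points $\Gamma_1(\ell),\ldots,\Gamma_k(\ell)$ in $E$. Call such strings *exceptional* for $E$.

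For a uniformly random $\Gamma$, each string is exceptional independently, with probability at most $2^k2^{-3d^8}\le2^{-n-1}$. Take a union bound over $E$ and over sets of $2|U|$ strings. The failure probability is at most
$$2^{|U|}\,\big(2^n\cdot2^{-n-1}\big)^{2|U|}<1.$$
We fix a good $\Gamma$ and hard-wire it in the circuits of the encoding.

*The game.* An action is a pair $(\ell,Y)$, where $\ell\in\{\pm1\}^n$ and $Y\in\{\pm1\}^{M\times k}$. Thus $N=2^{d^8+d^6}$.

A *node* is a string $u\in\{\pm1\}^{j-1}$ with $1\le j\le n$. Let $i$ be the group containing $j$, and let $j_0=(i-1)r$. Form the linear program of Section 5.1 for $\phi_1,\ldots,\phi_{j_0}$, after adding to each $\phi_l$ a unit clause requiring its sign to be $u_l$.

Call $u$ *live* if $u_l=\sigma_l$ for all $l\le j_0$. The modified formulas are all satisfiable exactly when $u$ is live. In that case $\Pi_{j_0}^*$ depends on $u$ only through $i$.

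Identify $\mathbb F$ with a vector space over $\mathbb F_2$. For a feasible $\mu$ and $(\xi,\alpha)\in U$, define
$$f_\mu(\xi,\alpha)=\mathbb E_\mu\big[(-1)^{\langle\alpha,\Pi_{j_0}(\xi)\rangle}\big]\in[-1,1].$$
At a live node, let $f_i^*:U\to\{\pm1\}$ be this function for the honest solution. For a function $f$ on $U$, define a vector indexed by actions:
$$\mathbf g^{u,f}(\ell,Y)=\mathbf 1\{\ell\text{ begins with }u\}\cdot\ell_j\cdot\frac1k\sum_{t=1}^kY_{i,t}\,f(\Gamma_t(\ell)).$$
Let $\mathbf{LS}$ be the convex hull of the vectors $\pm\mathbf g^{u,f_\mu}$, over all nodes $u$ and all $\mu$ feasible for $u$. These vectors lie in $[-1,1]^N$ and are linear in $\mu$. There are fewer than $2^n$ programs, each of size $2^{O(d^6)}$. So $\mathbf{LS}$ is an explicit polytope of size $N^{O(1)}$.

*The encoding.* Take $\mathbf g^j=\mathbf g^{u,f_i^*}$ with $u=(\sigma_1,\ldots,\sigma_{j-1})$. This vector is computable from $w_1,\ldots,w_{j-1}$. The action with $\ell=(\sigma_1,\ldots,\sigma_n)$ and $Y_{i,t}=f_i^*(\Gamma_t(\ell))$ has entry $\sigma_j$ in $\mathbf g^j$ for every $j$. We thus have an encoding of margin $1$ and size $N^{O(1)}$.

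*Decomposing the losses.* Fix a node $u$ and a feasible $\mu$. By Parseval's identity and Lemma 3 with $\chi=1$, we can write $f_\mu=\beta f_i^*+e$, where $e$ has mean square at most $\eta$ on $U$. Here $\beta\in[0,1]$, and $\beta=0$ if $u$ is not live.

We have $|e|\le2$ everywhere, and the set $E=\{|e|>1/d\}$ has density at most $d^2\eta\le2^{-3d^5}$. If $\ell$ is not exceptional for $E$, then
$$|\mathbf g^{u,e}(\ell,Y)|\le\frac1d+\frac{2d^3}k=\frac3d.$$
At most $K=2|U|\,2^{Mk}\le2^{5d^6+1}$ actions have an exceptional $\ell$, and their entries are at most $2$ in absolute value.

Let $H$ be the convex hull of the vectors $\pm\mathbf g^{u,f_i^*}$ over live nodes. Since all three sets on the right below are convex and symmetric,
$$\mathbf{LS}\subset H+\tfrac3d[-1,1]^N+2G_K.\tag{9}$$

*The value.* The entries of an action $(\ell,Y)$ on all of $H$ are determined by two pieces of data:

- the $M$ averages $\frac1k\sum_tY_{i,t}f_i^*(\Gamma_t(\ell))$, each of which takes at most $k+1$ values;
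- the first group in which $\ell$ differs from $(\sigma_1,\ldots,\sigma_n)$, if there is one, together with the $r$ entries of $\ell$ in that group.

Indeed, $\ell$ begins with no live node of any later group. So the actions define at most $(k+1)^M(M2^r+1)=2^{O(d^6)}$ functions on $H$.

Apply Lemma 1(a) to the first two sets in Eq. (9), and Lemma 1(c) to the third. Eq. (1) then gives
$$V(T)=O\Big(\sqrt{Td^6}+\tfrac1d\sqrt{T\ln N}+\sqrt{T\ln(2K)}\Big)=O(d^3\sqrt T).$$
On the other hand, $\sqrt{nT}=d^4\sqrt T$ and $(\log N)^{1/8}=\Theta(d)$. For small $\kappa$, a competitive learner therefore satisfies Eq. (2). Theorem 1 applies with $s=N^{O(1)}=2^{O(\log^8\lambda)}$ and gives quasi-polynomial-size circuits for satisfiability. ∎
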